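\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{assS}{Assumption S1}
\newtheorem*{assR}{Assumption R1}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pb}{\mathbb{P}}
\newcommand{\SY}{\mathcal{S}_Y}

\title{\Large\bf A Short Proof of the Structural Representation of\\ Marginal Policy Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Wang, Zhang and Zhang that expresses a marginal policy effect (MPE) through outcome-conditioned averages of the structural derivative. We bracket the counterfactual outcome between two conditional location shifts and take a limit under a single integral. The bracket also delivers the convergence in norm that is needed for Hadamard-differentiable functionals. For the supremum norm on the whole line, the outcome density is required to vanish at infinity, and we show that the statement is false without this condition.
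\end{abstract}

\section{Introduction}
This paper revisits the main theorem of \citet{wzz2025}, henceforth WZZ. Suppose that a policy of size $t$ moves an individual's outcome from $Y$ to approximately $Y+tZ$. The theorem asserts that the outcome distribution function then moves at the rate $-f_Y(y)\,\E[Z|Y=y]$. It also asserts that the \textit{marginal policy effect} (MPE) on a Hadamard-differentiable functional is obtained by applying the derivative of the functional to this rate.

Our first contribution is a simpler proof. WZZ compute separately the probabilities of crossing the level $y$ upward and downward, and then transform and recombine the two resulting double integrals. We observe instead that, apart from an event of probability $o(t)$, the counterfactual outcome lies between $Y+t(Z-\nu)$ and $Y+t(Z+\nu)$. Given $Z$, both bounds are location shifts of $Y$, whose effect on a distribution function is immediate. The formula follows from two displays, using only dominated convergence.

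Our second contribution concerns the passage to functionals. Hadamard differentiability can be invoked only if the difference quotients converge in norm. WZZ leave the norm unspecified and establish pointwise convergence. Our bracket does not depend on $y$, so it gives bounded and locally uniform convergence directly. It gives uniform convergence on $\R$ when $f_Y$ vanishes at infinity. Without that condition, the assertion about functionals is false for the supremum norm on $\R$.

The ingredients are classical. The closest antecedent is \citet[Lemma 3.2]{tasche2001}, who treats exactly linear perturbations by conditioning and differentiating under the integral; see also \citet{gls2000}. Our computation for the two bounds is this same one, and the bracketing is the device familiar from the proof of Slutsky's lemma. What we add is that their combination proves the nonlinear theorem, including the uniformity. The regularity conditions descend from \citet{hm2007}, who obtain the formula for conditional quantiles. Related formulas are derived under other hypotheses by \citet{hong2009}, \citet{cherno2015} and \citet{mms2024}.

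Section \ref{sec:para} recalls the parameter, and Section \ref{sec:struc} states the model and the results. Section \ref{sec:compare} compares proof strategies, and Section \ref{sec:concl} closes. Appendix \ref{app:main} proves the theorem and its quantile corollary. Appendix \ref{app:add} contains the counterexamples, on which the proof does not rely.

\section{Target Parameter}\label{sec:para}
Consider a real outcome $Y$ and a real policy variable $D$. A policy of size $t\in[0,1]$ replaces $D$ by $\pi_t(D)$ and produces the counterfactual outcome $Y^t$. Write $\mathcal F$ for the set of cumulative distribution functions (CDFs) on $\R$, and put
\[
h_t:=\frac{F_{Y^t}-F_Y}{t}.
\]

\begin{definition}[Marginal Policy Effect]
The MPE on a functional $\Gamma$, defined on $\mathcal F$ with values in a normed space, is
\[
\theta_\Gamma:=\lim_{t\downarrow0}\frac{\Gamma(F_{Y^t})-\Gamma(F_Y)}{t}
\]
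whenever this limit exists. Evaluation at $y$ gives $\theta_{id}(y):=\lim_{t\downarrow 0}h_t(y)$. The quantile $Q_\tau(F):=\inf\{y:F(y)\ge\tau\}$ gives $\theta_Q(\tau)$.
\end{definition}

\section{Structural Interpretation}\label{sec:struc}
\subsection{Model and Assumptions}
The two assumptions below are those of WZZ, under the same labels.

\begin{assS}
For a measurable function $m$, covariates $X$ and an unobservable $\varepsilon$,
\[
Y=m(D,X,\varepsilon),\qquad Y^t=m(\pi_t(D),X,\varepsilon).
\]
Here $D$ is continuous, $m$ is continuously differentiable in its first argument, and $\pi_0(d)=d$. Each map $t\mapsto\pi_t(d)$ is continuously differentiable at $0$, and its derivative $\dot\pi(d)$ there is bounded in $d$.
\end{assS}

Denote the individual's marginal response to the policy by
\[
Z:=\dot\pi(D)\,\partial_dm(D,X,\varepsilon).
\]

\begin{assR}[Regularity]~
\begin{itemize}
\item[(a)] On the support $\SY$ of $Y$, the CDF $F_Y$ has a continuous, positive and finite derivative $f_Y$.
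\item[(b)] $Z$ is measurable, and $r_t(\nu):=\pb\big[\,|Y^t-Y-tZ|\ge\nu t\,\big]=o(t)$ as $t\downarrow0$, for each $\nu>0$.
\item[(c)] The pair $(Y,Z)$ has a density $f(y,z)$ that is continuous in $y$ for each $z$. Moreover, $f(y,z)\le g(z)$ for a function $g$ with $\int(1+|z|)\,g(z)\,dz<\infty$.
\end{itemize}
\end{assR}

Our $g$ is the function $C|g|$ of WZZ. By (c) and dominated convergence, $\int f(y,z)\,dz$ is continuous in $y$, so it is the density $f_Y$ in (a). As in WZZ, expectations given $Y=y$ are computed from $f(y,\cdot)/f_Y(y)$.

Let $\mathbb D$ be a normed space of functions containing the CDFs under study; a seminorm is also allowed. The functional $\Gamma$ is \textit{Hadamard-differentiable} at $F$, tangentially to $\mathbb D_0\subseteq\mathbb D$, if some continuous linear map $\Gamma'_F$ on $\mathbb D_0$ satisfies
\begin{equation}\label{eq:had}
\frac{\Gamma(F+tu_t)-\Gamma(F)}{t}\to\Gamma'_F(u)
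\quad\text{whenever } t\downarrow0,\ \ \|u_t-u\|\to0,\ \ u\in\mathbb D_0,\ \ F+tu_t\in\mathcal F .
\end{equation}
Writing $\Gamma'_F(u)$ presupposes $u\in\mathbb D_0$. This definition depends on the norm, which WZZ do not fix. We allow the following choices.

\begin{definition}[Admissible Norms]\label{def:norm}
The norm of $\mathbb D$ is \textit{admissible} in either of two cases.
\begin{itemize}
\item[(N1)] Uniformly bounded families that converge locally uniformly also converge in norm.
\item[(N2)] It is $\|u\|_T:=\sup_{y\in T}|u(y)|$ for an unbounded interval $T$, and $f_Y(y)\to0$ as $|y|\to\infty$ in $T$.
\end{itemize}
\end{definition}

Case (N1) places no restriction on the model. It contains every norm for which pointwise convergence implies convergence in norm. It also contains the supremum over any bounded set, the weighted supremum with a bounded weight vanishing at infinity, and the $L^p(\mu)$ norm for a finite measure $\mu$ and $1\le p<\infty$. The tail condition in (N2) holds, for example, if $f_Y$ is uniformly continuous or has monotone tails.

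\subsection{Representation of the MPE}
\begin{theorem}[Structural Representation of $\theta_\Gamma$; WZZ, Theorem 1]\label{thm:main}
Let Assumptions S1 and R1 hold, and put $\omega^f(y,d):=-f_Y(y)\dot\pi(d)$.
\begin{itemize}
\item[(i)] At each $y\in\SY$, the limit $\theta_{id}(y)$ exists and
\[
\theta_{id}(y)=\E\big[\omega^f(y,D)\,\partial_dm(D,X,\varepsilon)\,\big|\,Y=y\big].
\]
\item[(ii)] For each $\Gamma$ that is Hadamard-differentiable at $F_Y$ in an admissible norm, $\theta_\Gamma$ exists and
\[
\theta_\Gamma=\Gamma'_{F_Y}\Big(\E\big[\omega^f(\cdot,D)\,\partial_dm(D,X,\varepsilon)\,\big|\,Y=\cdot\,\big]\Big).
\]
\end{itemize}
\end{theorem}

The proof follows the economic reading of the formula. Individuals with response $z$ have density $f(y,z)$ at the level $y$, and the policy moves them by about $tz$. They therefore lower $F_Y(y)$ by about $tzf(y,z)$, and integrating over $z$ gives part (i).

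Because the argument lets $y$ vary with $t$, the quantile case needs neither a Hadamard derivative nor the compact support imposed in Corollary 1 of WZZ.

\begin{corollary}[Structural Representation of $\theta_Q$]\label{cor:q}
Assumptions S1 and R1 imply that, for each $\tau\in(0,1)$ and $q_\tau:=Q_\tau(F_Y)$,
\[
\theta_Q(\tau)=\E\big[\dot\pi(D)\,\partial_dm(D,X,\varepsilon)\,\big|\,Y=q_\tau\big].
\]
\end{corollary}

\subsection{Necessity of the Tail Condition}
One may ask whether part (ii) holds for the supremum norm on $\R$ with no condition on $f_Y$. It does not.

\begin{proposition}\label{prop:sharp}~
\begin{itemize}
\item[(i)] Let $T$ be an unbounded interval, and let $p$ be a positive, bounded, continuous density that does not tend to zero as $|y|\to\infty$ in $T$. There is a model satisfying S1 and R1, with $f_Y=p$, in which the conclusion of Theorem \ref{thm:main}(ii) fails for the identity map under $\|\cdot\|_T$.
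\item[(ii)] There are a model satisfying S1 and R1 and a functional $\Gamma:\mathcal F\to\R$, Hadamard-differentiable at $F_Y$ under $\|\cdot\|_\R$ in all bounded directions, such that $\theta_{id}\equiv0$ and $\theta_\Gamma=1$.
\end{itemize}
\end{proposition}

By part (i), no weaker condition on $f_Y$ can replace the one in (N2). By part (ii), it is not enough to assume that $\theta_\Gamma$ exists and that $\theta_{id}$ lies in the tangent set.

\section{Comparison of Proof Strategies}\label{sec:compare}
WZZ write $F_{Y^t}(y)-F_Y(y)$ as the difference of two crossing probabilities. In each they replace $Y^t-Y$ by $tZ$, citing R1(b). A full justification of this replacement also needs a bound on the probability that $Y+tZ$ falls within $\nu t$ of $y$. They then express the two probabilities as integrals over wedges, rescale, reverse the order of integration, merge the integrals, and pass to the limit.

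The present proof dispenses with all of these steps except the last. An oriented integral handles both directions of crossing at once. The remainder needs no separate density estimate, because the tolerance $\pm\nu$ is absorbed into the shift. Table \ref{tb:compare} lists the differences.

\begin{table}[htb]
\centering\small
\caption{Steps in the Two Proofs of Theorem \ref{thm:main}}\label{tb:compare}
\medskip
\begin{tabular}{lll}
\toprule
Step & WZZ & This paper\\
\midrule
Split by direction of crossing & Two events & Not needed\\
Linearization error & Asserted, in each event & Absorbed into the shift\\
Change of variables & In each event & Not needed\\
Reversal of the order of integration & In each event & Not needed\\
Dominated convergence & Pointwise in $y$ & Jointly in $(t,y)$\\
Convergence in norm & Not addressed & From the joint limit\\
\bottomrule
\end{tabular}
\end{table}

The other derivations mentioned in the introduction concern different hypotheses. \citet{tasche2001} has no remainder term. \citet[Lemma 1]{cherno2015} take the structural function to be strictly increasing in one scalar disturbance and to have a bounded structural derivative. \citet[Theorem 1]{mms2024} obtain uniform convergence, but they differentiate the densities of the regressors and of the unobservable. Assumption R1 provides none of these properties.

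\section{Conclusion}\label{sec:concl}
The structural representation of the MPE rests on one observation: given the individual response, a marginal policy is a location shift, up to an arbitrarily small error in its rate. Bracketing that error proves the formula for the CDF and, at the same time, the uniformity required for smooth functionals. The tail condition for supremum norms on unbounded intervals cannot be removed.

\appendix
\numberwithin{equation}{section}

\section{Proof of Main Results}\label{app:main}
\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Put $\theta(y):=-\int zf(y,z)\,dz$. On $\SY$ this equals $-f_Y(y)\,\E[Z|Y=y]$, the right-hand side in (i).

\medskip\noindent\textit{(i)} Fix $c,y_0\in\R$. As $t\downarrow0$ and $y\to y_0$,
\begin{equation}\label{eq:shift}
\begin{split}
A_t^c(y)&:=\frac{\pb[Y+t(Z+c)\le y]-\pb[Y\le y]}{t}\\
&\phantom{:}=\int\bigg\{\frac1t\int_y^{\,y-t(z+c)}f(a,z)\,da\bigg\}\,dz
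\;\longrightarrow\;\theta(y_0)-c\,f_Y(y_0).
\end{split}
\end{equation}
Indeed, the term in braces is $-(z+c)$ times the average of $f(\cdot,z)$ over a segment shrinking to $y_0$. By R1(c), it tends to $-(z+c)f(y_0,z)$ and is at most $|z+c|\,g(z)$ in absolute value, so dominated convergence applies.

Now fix $\nu>0$. Outside an event of probability $r_t(\nu)$, we have $Y+t(Z-\nu)\le Y^t\le Y+t(Z+\nu)$. Hence, for all $y$,
\begin{equation}\label{eq:bracket}
A_t^{\nu}(y)-\frac{r_t(\nu)}{t}\;\le\;h_t(y)\;\le\;A_t^{-\nu}(y)+\frac{r_t(\nu)}{t}.
\end{equation}
By \eqref{eq:shift} and R1(b), the two bounds tend to $\theta(y_0)\mp\nu f_Y(y_0)$. Since $\nu$ is arbitrary,
\begin{equation}\label{eq:joint}
h_t(y)\to\theta(y_0)\qquad\text{as } t\downarrow0,\ y\to y_0 .
\end{equation}
Taking $y=y_0$ proves (i).

\medskip\noindent\textit{(ii)} Since $F_{Y^t}=F_Y+th_t$, by \eqref{eq:had} it suffices to show that $\|h_t-\theta\|\to0$.

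If \eqref{eq:joint} holds at every point of a compact set, then $h_t\to\theta$ uniformly on that set. To see this, fix $\eta>0$. Each $y_0$ has a neighborhood on which $|h_t-\theta(y_0)|\le\eta$ for all small $t$. The pointwise limit $\theta$ obeys the same bound, so $|h_t-\theta|\le2\eta$ there, and finitely many such neighborhoods cover the set. Moreover, \eqref{eq:bracket} with $\nu=1$ gives $\sup_y|h_t(y)|\le\int(1+|z|)\,g(z)\,dz+o(1)$. This settles (N1).

For (N2), let $y_0=\pm\infty$ be an end of $T$, and set $\theta(y_0):=0$. The two events defining $A_t^c(y)$ differ only when $|Y-y|\le t|Z+c|$. Thus, for any $M>0$,
\[
|A_t^c(y)|\le 2M\sup_{|a-y|\le tM}f_Y(a)+2\int_{|z+c|>M}|z+c|\,g(z)\,dz .
\]
Letting $t\downarrow0$ and $y\to y_0$, and then $M\to\infty$, shows that $A_t^c(y)\to0$. By \eqref{eq:bracket}, the limit \eqref{eq:joint} therefore holds on the closure of $T$ in $[-\infty,\infty]$. This closure is compact, so $\|h_t-\theta\|_T\to0$.
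\end{proof}

\subsection{Proof of Corollary \ref{cor:q}}
\begin{proof}
Write $q:=q_\tau$ and $b:=\E[Z|Y=q]$. We have $F_Y(q)=\tau$ and $q\in\SY$, so $f_Y(q)>0$. For each $a\in\R$, \eqref{eq:joint} gives
\[
F_{Y^t}(q+ta)=F_Y(q+ta)+t\,h_t(q+ta)=\tau+t\,f_Y(q)\,(a-b)+o(t).
\]
For small $t$, this is below $\tau$ if $a<b$ and above $\tau$ if $a>b$. Hence $Q_\tau(F_{Y^t})=q+tb+o(t)$.
\end{proof}

\section{Additional Results}\label{app:add}
\subsection{Proof of Proposition \ref{prop:sharp}}
\begin{proof}
Take independent $Y$, $Z$ and $D$, where $Y$ has a positive, bounded, continuous density $p$, $Z$ is uniform on an interval, and $D$ is standard normal. Set
\[
\varepsilon:=(Y-ZD,\,Z),\qquad m(d,x,e):=e_1+e_2d,\qquad \pi_t(d):=d+t .
\]
Then $Y^t=Y+tZ$, and S1 and R1 hold with $r_t\equiv0$ and $g=(\sup p)f_Z$. By Theorem \ref{thm:main}(i), $\theta_{id}=-\E[Z]\,p$.

\medskip\noindent\textit{(i)} Let $Z$ be uniform on $[0,2]$, so that $\theta_{id}=-p$. Each $h_t$ vanishes at $\pm\infty$, being a multiple of a difference of CDFs. Therefore, for every $t$,
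\[
\|h_t-\theta_{id}\|_T\ge\limsup_{|y|\to\infty,\;y\in T}p(y)>0 .
\]
The identity map is its own Hadamard derivative, so the conclusion of Theorem \ref{thm:main}(ii) fails for it.

\medskip\noindent\textit{(ii)} Let $Z$ be uniform on $[-1,1]$, so that $\theta_{id}\equiv0$. Take $p:=\frac12\phi+\sum_{n\ge1}b_n$. Here $\phi$ is the standard normal density, and $b_n$ is the tent function of height one on $[-n,-n+2^{-n}]$, which has mass $2^{-n-1}$.

For $0<t\le\frac12$, define the integer $n=n(t)\ge2$ by $2^{1-n}\le t<2^{2-n}$. We claim that
\begin{equation}\label{eq:spike}
F_{Y^t}(-n)-F_Y(-n)=\E\big[F_Y(-n-tZ)\big]-F_Y(-n)\ge\tfrac14\cdot2^{-n-1}\ge\frac{t}{32}.
\end{equation}
The normal component contributes a nonnegative amount by Jensen's inequality, because its CDF is convex on $(-\infty,0]$. Among the tents, only $b_n$ meets $[-n-t,-n+t]$. Its contribution to $F_Y(-n-tZ)-F_Y(-n)$ is always nonnegative. It equals $2^{-n-1}$ on the event $\{Z\le-\frac12\}$, which has probability $\frac14$. This proves \eqref{eq:spike}.

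The CDFs $F_{Y^t}$, $0\le t\le\frac12$, are distinct, since they have the finite variances $\operatorname{Var}(Y)+t^2/3$. Define $\Gamma(F_{Y^t}):=t$ for these $t$, and $\Gamma:=0$ on the rest of $\mathcal F$. Then $\theta_\Gamma=1$.

It remains to verify \eqref{eq:had} with $\Gamma'_{F_Y}=0$. Let $s_k\downarrow0$, and let bounded functions $u_k$ converge uniformly to $u$, with $F_Y+s_ku_k\in\mathcal F$. Each $u_k$ vanishes at $-\infty$, and hence so does $u$. The difference quotient of $\Gamma$ is zero unless $F_Y+s_ku_k=F_{Y^{t_k}}$ for some $t_k\in(0,\frac12]$. For such $k$, \eqref{eq:spike} shows that the quotient satisfies
\[
0<\frac{t_k}{s_k}\le32\,u_k\big(-n(t_k)\big).
\]
Suppose there are infinitely many such $k$. The $u_k$ are uniformly bounded, so $t_k\to0$ and $n(t_k)\to\infty$ along these indices. The right-hand side then tends to zero, as required.
\end{proof}

\subsection{Variants of Assumption R1}
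\begin{remark}[Compact support]
Read literally, R1 makes $\SY=\{f_Y>0\}$ both open and closed, so that $\SY=\R$. A compact interval of support, as in the corollaries of WZZ, requires relaxing either positivity or continuity at the two endpoints.

If $f_Y$ may vanish at the endpoints, the proof of Theorem \ref{thm:main} is unchanged, with the right-hand side of (i) read as zero where $f_Y=0$. The tail condition in (N2) is then automatic.

If $f(\cdot,z)$ may jump at the endpoints, then \eqref{eq:joint} still holds at every other point, because \eqref{eq:shift} uses continuity only at $y_0$. The uniform bound on $h_t$ also survives. Thus (i) holds in the interior. Part (ii) holds for the supremum over a compact subset of the interior, and for $L^p(\mu)$ with $\mu$ finite and atomless and $p<\infty$. At an endpoint the formula itself can fail. For $Y^t=Y+tZ$ with $Y$ and $Z$ independent and uniform on $[0,1]$, we have $h_t(0)=0$, whereas $\theta(0)=-\frac12$.
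\end{remark}

\begin{remark}[Discrete responses]
The proof is unchanged if $dz$ in R1(c) is replaced by any $\sigma$-finite measure, in the spirit of the conditional densities of \citet{tasche2001}. It therefore also covers discrete or constant $Z$. An example is a location shift in the linear model $Y=\beta D+\varepsilon$, which R1(c) as stated excludes.
\end{remark}

\singlespacing
\end{document}
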